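# Patch approximation of bicriteria convex mixed-integer problems without a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pareto frontier of a bicriteria convex mixed-integer program can be approximated by segment patches, that is, by segments of solutions with the same discrete part. Let $N(\varepsilon)$ be the least number of patches that miss at most $\varepsilon$ of the hypervolume. Diessel showed that this accuracy is reached with $O\big(N(\varepsilon/2)\,\alpha(N(\varepsilon/2))\log(1/\varepsilon)\big)$ single-objective mixed-integer programs (MIPs), where $\alpha$ is the inverse Ackermann function.

For compact feasible sets and normalized objectives, we reduce this number to $O\big(N(\varepsilon)\,\alpha(N(\varepsilon))+\log\log(1/\varepsilon)\big)$ with MIPs of the same form. The logarithmic factor is replaced by an additive doubly logarithmic term, and the comparison is with the optimum at the same accuracy. The algorithm is deterministic and does not need to know $\varepsilon$.

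We also prove a matching worst-case lower bound for deterministic algorithms that access the problem only through patch queries of bounded size. For large $n$ and $\varepsilon$ polynomially small in $n$, the class of instances with $N(\varepsilon)\le n$ requires $\Theta(n\alpha(n)+\log\log(1/\varepsilon))$ queries.

**Keywords:** bicriteria optimization, mixed-integer programming, hypervolume, rate of convergence, query complexity

**AMS classification:** 90C29, 90C11, 90C60

## 1. Motivation and Concepts

Fixing the discrete variables of a convex mixed-integer program leaves a convex problem. Two solutions with the same discrete part therefore describe a whole segment of attainable objective vectors. Finding a useful segment costs a call to a mixed-integer solver. We ask how many calls are needed, compared with the number of segments that the instance itself requires.

### 1.1. Related work

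**Approaches using patches.** The closest work is the Adaptive Patch Approximation Algorithm of Diessel [1]. By [1, Main theorem 4.1], it reaches a hypervolume error of $\varepsilon$ within

$$\frac{16}{1-\beta}\,\bar\lambda\big(N(\varepsilon/2)\big)\ln(1/\varepsilon) \tag{1}$$

iterations of at most five MIPs each. Here $1-\beta$ is the approximation factor of the patch search, and $\bar\lambda(n)=O(n\alpha(n))$ is the complexity of monotone lower envelopes. We take from [1] the problem setting, the complexity measure, the use of lower envelopes and two of our three subproblems.

Eichfelder and Warnow [2] and Lammel, Küfer and Süss [3] use patch decompositions to enclose frontiers with any number of criteria. Kager and Thielen [4] approximate the hypervolume by slabs in a robust bicriteria setting. To our knowledge, (1) is still the best bound in terms of the patch complexity.

**Other instance-dependent guarantees.** Vassilvitskii and Yannakakis [5] compute point sets of nearly minimal size for multiplicative approximation. For convex frontiers and weighted-sum queries, Daskalakis, Diakonikolas and Yannakakis [6] show that a competitive ratio of $\Omega(\log\log(1/\varepsilon))$ is unavoidable. Both works use other queries and other error measures than we do. Binev and DeVore [7] construct near-best adaptive partitions from known local errors. In our setting the local errors are unknown.

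**Search with errors.** We choose a tolerance parameter by repeatedly taking a weighted median and halving weights. This technique comes from binary search with erroneous answers and from online learning [8–10]. The idea that one binary search can be shared among many items at additive cost appears in [8, 11].

### 1.2. Motivation and goals for our algorithm

The bound (1) exceeds $N(\varepsilon)$ in three ways, all discussed in [1, Remark 4.1].

- It contains the factor $\ln(1/\varepsilon)$, which is attributed there to the greedy choice of patches.
- It refers to accuracy $\varepsilon/2$.
- It contains the envelope complexity, which is justified there for algorithms with non-overlapping output.

We remove the first two losses up to an additive term. We show that the third persists for queries of bounded size even if the output may overlap.

Our algorithm combines the greedy choice with an extension step. After finding a good patch, it probes the problem underneath that patch and fits lines to the results. It raises these lines by a tolerance and extends them as far as they remain feasible. Compared with an optimal approximation, a step that does not separate two of its breakpoints has one of two effects. Either it gains volume that the optimal approximation lacks, or it recovers one optimal piece inside the current region up to the tolerance.

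### 1.3. Results and Organization of this paper

Section 2 introduces the number $M(\varepsilon)$ of non-overlapping pieces required for accuracy $\varepsilon$. It exceeds $N(\varepsilon)$ by at most an inverse Ackermann factor. Section 3 describes the algorithm. In Section 4 we prove that it needs

- $O(M(\varepsilon)+\log\log(1/\varepsilon))$ MIPs, simultaneously for all small $\varepsilon$;
- $O(M(\varepsilon)+\log\log(4M(\varepsilon/2)))$ MIPs if $\varepsilon$ is given in advance, which is in particular $O(M(\varepsilon/2))$.

Section 5 contains the lower bounds for deterministic query algorithms.

As in [1], we count solver calls until the accuracy is reached. We do not claim that the algorithm can certify the accuracy at that moment. We assume exact real arithmetic. The symbol $\log$ denotes the binary logarithm.

## 2. The complexity of approximations by patches

### 2.1. Problems and patches

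We minimize an affine map $f=(f_1,f_2)$ over a nonempty compact set $X$ of pairs $(c,d)$, with $c$ continuous and $d$ integral. For each fixed $d$, the set of feasible $c$ is convex. Each of the finitely many feasible assignments $d$ thus gives a closed convex set

$$U_d=\{f(c,d):(c,d)\in X\}+\mathbb R^2_{\ge0}.$$

As in [1], the objectives are normalized so that the ideal point is $(0,0)$ and the nadir point is $(1,1)$. Then $(0,1)$ is attainable, and the frontier is described by the non-increasing function

$$F:[0,1]\to[0,1],\qquad F(x)=\min\Big\{y:(x,y)\in\bigcup_d U_d\Big\}.$$

A *segment patch*, or simply *patch*, is a segment or point contained in some $U_d$. An affine function is *feasible on* an interval if its graph over that interval is a patch. Feasibility is preserved when the interval is shortened or the function is raised.

### 2.2. Approximation quality and patch complexity

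For a finite set $S$ of patches, let $F_S(x)$ be the smallest $y\le 1$ such that $(x,y)\in s+\mathbb R^2_{\ge0}$ for some $s\in S$. Put $F_S(x)=1$ if there is no such $y$.

**Definition 2.1** ([1]). The *difference volume* of $S$ is $\delta_{\rm vol}(S)=\int_0^1(F_S-F)$. The *segment patch complexity* $N(\varepsilon)$ is the least size of a set $S$ with $\delta_{\rm vol}(S)\le\varepsilon$.

**Definition 2.2.** A *patchwork* $B$ with $n$ pieces is a partition $0=u_0<\dots<u_n=1$ together with a feasible affine function on each interval $[u_{i-1},u_i]$. Its *knots* are $u_1,\dots,u_{n-1}$ and its *error* is $\int_0^1(B-F)$. We write $M(\varepsilon)$ for the least number of pieces of a patchwork with error at most $\varepsilon$.

Let $\lambda(n)$ be the maximal number of pieces in the lower envelope of $n$ segments. It is known that $\lambda(n)=\Theta(n\alpha(n))$ [12, 13].

**Proposition 2.1.** *For every $\varepsilon>0$,*
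$$N(\varepsilon)\le M(\varepsilon)\le\min\{\lambda(2N(\varepsilon)+1),\ \lceil1/\varepsilon\rceil\}.$$

*Proof.* The pieces of a patchwork $B$ form a set $S$ with $F_S\le B$. This gives the first inequality.

Conversely, apart from finitely many points, $F_S$ is the lower envelope over $[0,1]$ of at most $2|S|+1$ patches. These are the top side of the unit square, the members of $S$ with negative slope, and one horizontal segment for each member of $S$, running to the right from its leftmost lowest point.

Finally, the patchwork with the constant value $F(i/n)$ on $[i/n,(i+1)/n]$ has error at most $(F(0)-F(1))/n\le1/n$. ∎

## 3. The Patch Extension Algorithm

### 3.1. The subproblems

All subproblems use the formulation of [1], with one copy of the discrete variables and two copies of the continuous variables:

$$(c_i,d)\in X,\qquad f(c_i,d)\le(x_i,y_i),\qquad i=1,2. \tag{2}$$

**Span$(I)$** returns a feasible affine function on the interval $I$ with minimal integral. We fix $x_1,x_2$ at the ends of $I$ and minimize $y_1+y_2$.

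**Search$(I,r)$**, for an affine function $r$, returns an interval $J\subseteq I$ and a function $p$ feasible on $J$. The value $\int_J(r-p)$ must be at least $\kappa$ times its maximum over all such pairs, where $\kappa\in(0,1]$ is fixed. By shortening $J$, we may assume $p\le r$ on $J$.

This is the search problem of [1, Section 4.1], with $\kappa=1-\beta$. Its objective is the product of

$$\xi=x_2-x_1\ge0\qquad\text{and}\qquad\zeta=r\Big(\frac{x_1+x_2}2\Big)-\frac{y_1+y_2}2\ge0 .$$

One obtains $\kappa=1$ by maximizing $v$ subject to the convex constraint $v\le\sqrt{\xi\zeta}$.

**Extend$(I,x_0,\ell)$**, for an affine function $\ell$, returns the largest interval $[x^-,x^+]\subseteq I$ containing $x_0$ such that $\ell$ is feasible on each of $[x^-,x_0]$ and $[x_0,x^+]$. It returns nothing if no such interval exists. This takes two MIPs: we add the linear constraints $x_1=x_0$, $x_2\in I$ and $y_i=\ell(x_i)$ to (2), and minimize or maximize $x_2$.

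### 3.2. Regions and their refinement

The algorithm stores affine functions together with intervals on which they are feasible. It starts with the constant $1$ on $[0,1]$. Let $A$ be the pointwise minimum of the stored functions, each taken only on its own interval. Then $F\le A\le1$, and the stored patches have difference volume at most $\int_0^1(A-F)$.

We also maintain a partition of $[0,1]$ into intervals, called *regions*. Values at their endpoints play no role, and on each region we use the continuous version of $A$.

An interval $R$ on which $A$ is affine is *made a region* as follows. We store Span$(R)$, after which $A$ has at most two affine parts on $R$. We call Search on each part, with $r=A$. The better result $(J,p)$ is the *candidate* of $R$, and

$$g(R)=\int_J(A-p)$$

is its *gain*. This takes at most three MIPs.

**Lemma 3.1** (Properties of regions). *The function $A$ is concave on each region $R$. Moreover:*

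*(a) If $b$ is feasible on an interval $I$ that is a union of regions, then $\int_I A\le\int_I b$.*

*(b) If $b$ is feasible on an interval $K\subseteq R$, then $\int_K(A-b)_+\le 2g(R)/\kappa$.*

*Proof.* On $R$, the function $A$ is the minimum of two affine functions, one of which is Span$(R)$. This gives concavity and, by summing over regions, (a). On each affine part of $A$, the points of $K$ with $A\ge b$ form an interval on which $b$ is feasible. Each part therefore contributes at most $g(R)/\kappa$ in (b). ∎

> **Algorithm 1: Refine$(R,\tau)$**, for a region with $g(R)>0$ and a tolerance $\tau>0$
>
> 1. Let $(J,p)$ be the candidate of $R$. Divide $J$ into two halves of length $h$, and each half into two quarters of length $h/2$.
> 2. For each half $H$, with centre $x_0$:
>    - Compute Span on its left and right quarter, obtaining $p_1$ and $p_2$.
>    - Let $\ell$ be the affine function that agrees with $p_1$ at $x_0-h/4$ and with $p_2$ at $x_0+h/4$.
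>    - With $\rho=\kappa\tau/(512h)$, call Extend$(R,x_0,\ell+\rho)$ and store the resulting patches, if any.
> 3. Cut $R$ at the ends of the quarters and at the ends of the two extension intervals. Also cut at all crossings among the two functions $\ell+\rho$ and the two functions that previously defined $A$ on $R$.
> 4. Make each resulting interval a region.

There are at most $5+4+6=15$ cuts, and $A$ is affine between consecutive cuts. A refinement thus takes at most $4+4+16\cdot3=56$ MIPs. It changes nothing outside $R$.

### 3.3. Choosing the tolerance

The right tolerance depends on the unknown optimal approximation, so we learn it during the run. The algorithm has a parameter $\bar\varepsilon\in(0,1]$, the largest error of interest. The choice $\bar\varepsilon=1$ is always allowed. Put

$$\theta=2^{-17}\kappa^2,\qquad \tau_j=2^{2-j}\,\bar\varepsilon/\theta\qquad(j=1,2,\dots).$$

> **Main Algorithm 2: Patch Extension Algorithm**
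>
> Make $[0,1]$ a region and set $w_j=\frac1{j(j+1)}$ for all $j\ge1$. While some region has positive gain, perform the following *round*.
>
> 1. Let $k$ be the least index with $\sum_{j\le k}w_j\ge\frac12\sum_jw_j$.
> 2. Select a region $I$ of largest gain and call Refine$(I,\tau_k)$.
> 3. If $I$ had gain greater than $\tau_k$, do the following twice: if some region $R\subseteq I$ has $g(R)>\tau_k$, call Refine$(R,\tau_k)$ for one such $R$.
> 4. If three refinements were made, the round is *full*: halve $w_j$ for all $j\ge k$. Otherwise the round is *short*: halve $w_j$ for all $j\le k$.

A round takes at most $168$ MIPs. The weights have a finite description, since $j(j+1)w_j$ is constant on each of finitely many index intervals.

## 4. Convergence bound

### 4.1. Ingredients for the analysis

Fix a patchwork $B$ with $n$ pieces. A region is *clean* if its interior contains no knot of $B$. At any moment we define the *excess* $E$ and the *surplus* $\sigma$ by

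$$E=\int_0^1(A-B),\qquad \sigma=\sum_{R\text{ clean}}\int_R(B-A).$$

Each term of $\sigma$ is nonnegative by Lemma 3.1(a). Since $A\ge F$ and $B\ge F$, the surplus is at most the error of $B$. When we discuss a single refinement, $A$ and $A'$ denote the functions before and after it.

**Lemma 4.1** (Excess and surplus).

*(a) Refining $R$ lowers $E$ by at least $g(R)$.*

*(b) The surplus never decreases. Refining a clean region $R$ raises it by at least $g(R)$. Refining any other region raises it by at least $\int_H(B-A')$, for each half $H$ that has no knot in its interior.*

*(c) If $g$ is the largest current gain, then $E+\sigma\le 4ng/\kappa$.*

*Proof.* The candidate interval $J$ is a union of new regions, so $\int_JA'\le\int_Jp$ by Lemma 3.1(a). Together with $A'\le A$, this gives (a).

All parts of a clean region are clean, so (a) gives the claim in (b) for clean regions. Any other region contributes nothing to $\sigma$ before it is refined and only nonnegative terms afterwards. A half without interior knots is a union of new clean regions. This proves (b).

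For (c), note that $E+\sigma$ is the integral of $A-B$ over the regions that are not clean. If such a region overlaps a piece of $B$ in positive length, its interior contains an endpoint of that piece. There are thus at most $2n$ overlaps. Each contributes at most $2g/\kappa$ by Lemma 3.1(b). ∎

### 4.2. The effect of an extension

The next lemma is the central step. If a refinement hardly improves on a feasible function over one half of the candidate, then it nearly recovers that function along its whole length within the region.

**Lemma 4.2** (Surplus or recovery). *Consider Refine$(R,\tau)$ with $g(R)>\tau$. Let $H$ be one of the halves, and let $b$ be feasible on an interval $K$ with $H\subseteq K\subseteq R$. If $\int_H(b-A')<\theta\tau$, then*

$$\int_K(A-b)_+>\frac\tau8\qquad\text{and}\qquad\int_K(A'-b)_+\le\frac\tau8 .$$

*Proof.* Write $g=g(R)$ and $s=\int_H(b-A')$. The function $A-p$ is affine and nonnegative on $J$, so $H$ carries at least a quarter of its integral. Also $\int_HA'\le\int_Hp$ by Lemma 3.1(a). Hence

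$$\int_H(A-b)\ge\frac g4-s>\frac g8>\frac\tau8 , \tag{3}$$

which gives the first claim.

Let $P=\{x\in K:A(x)>b(x)\}$. Since $A-b$ is concave, $P$ is an interval. By (3), it meets $H$, and the maximum of $A-b$ on it exceeds $g/(8h)$. Concavity and Lemma 3.1(b) give

$$\frac{|P|}2\cdot\frac g{8h}\le\int_P(A-b)\le\frac{2g}\kappa,\qquad\text{so}\qquad |P|\le\frac{32h}\kappa. \tag{4}$$

Let $\hat P\subseteq K$ be the smallest closed interval containing $P$ and the centre $x_0$ of $H$. All its points lie within distance $33h/\kappa$ of $x_0$.

We now compare $b$ with the function $\ell$ computed for $H$. Let $e_1,e_2$ be the values of $b-\ell$ at the midpoints of the two quarters of $H$. The integral of $b-p_i$ over its quarter is $e_ih/2$. Thus $e_i\ge0$ by the optimality of $p_i$. On each quarter, the integral of $A'$ is at most that of $p_i$ by Lemma 3.1(a). Therefore $(e_1+e_2)h/2\le s$.

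It follows that $b-\ell$ has a value in $[0,s/h]$ at $x_0$ and a slope of absolute value at most $4s/h^2$. On $\hat P$ we obtain

$$|b-\ell|\le\frac sh+\frac{4s}{h^2}\cdot\frac{33h}\kappa\le\frac{133\,\theta\tau}{\kappa h}\le\rho .$$

So $b\le\ell+\rho\le b+2\rho$ on $\hat P$. In particular, $\ell+\rho$ is feasible on $\hat P$, and the interval returned by Extend contains $\hat P$. Consequently $A'\le b+2\rho$ on $P$, while $A'\le A\le b$ on $K\setminus P$. By (4),

$$\int_K(A'-b)_+\le2\rho\cdot\frac{32h}\kappa=\frac\tau8 .\qquad∎$$

Call a refinement of $R$ *separating* if there are two knots in the interior of $R$ that afterwards do not lie in the interior of a common region. A separating refinement lowers the number of pairs of consecutive knots interior to a common region. This number never increases, so there are at most $n$ separating refinements in total.

**Lemma 4.3** (Progress in a full round). *A full round with tolerance $\tau$ contains a separating refinement or raises $\sigma$ by at least $\theta\tau$.*

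*Proof.* Suppose that it does neither. All three refined regions have gain greater than $\tau$, so none of them is clean, by Lemma 4.1(b). Let $u\le v$ be the first and last knot in the interior of the selected region $I$. As no refinement is separating, all three regions contain $u$ and $v$ in their interiors. In particular, the three regions are nested.

The patchwork $B$ is affine and feasible on each of the two *sides* $I\cap[0,u]$ and $I\cap[v,1]$. In each of the three refinements, the midpoint of $J$ is a cut, so it does not lie strictly between $u$ and $v$. Hence one half $H$ lies in one of the sides. By Lemma 4.1(b) and our assumption, $\int_H(B-A')<\theta\tau$. Lemma 4.2 thus applies with $b=B$, where $K$ is the intersection of that side with the refined region.

Two of the three refinements use the same side. After the earlier one, the integral of $(A-B)_+$ over its interval $K$ is at most $\tau/8$. Before the later one, this integral over a subinterval of $K$ exceeds $\tau/8$. This is impossible, since $A$ never increases. ∎

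### 4.3. Accumulating surplus

**Lemma 4.4** (Effect of the weights). *Suppose that the regions selected in step 2 of the first $T$ rounds all have gain greater than $\tau_j$. After these rounds,*

$$\sigma\ge\theta\tau_j\Big(T\log\tfrac43-2\log(j+1)-2n\Big).$$

*Proof.* The initial total weight is $1$. By the choice of $k$, each round halves weights that make up at least half of the total. The total after $T$ rounds is thus at most $(3/4)^T$. If $w_j$ has been halved $m$ times, then $2^{-m}/(j(j+1))\le(3/4)^T$. Hence

$$m\ge T\log\tfrac43-2\log(j+1).$$

It remains to show that all but $2n$ of these $m$ rounds raise $\sigma$ by at least $\theta\tau_j$.

A full round that halves $w_j$ has $\tau_k\ge\tau_j$. By Lemma 4.3, all but $n$ such rounds give the required increase.

A short round that halves $w_j$ has $\tau_k\le\tau_j<g(I)$. If $I$ is clean, then $\sigma$ rises by more than $\tau_j$. Otherwise $I$ has a knot in its interior. Since the round is short and $I$ had gain greater than $\tau_k$, it ends with all regions inside $I$ having gain at most $\tau_k\le\tau_j$. None of these regions is selected or changed during the rest of the first $T$ rounds. So each knot accounts for at most one round of this last kind, and there are at most $n$ of them. ∎

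### 4.4. The main theorem

**Main theorem 4.1** (Performance of the Patch Extension Algorithm). *Consider a problem as in Section 2.1, and run Main Algorithm 2 with parameters $\kappa,\bar\varepsilon\in(0,1]$. For every $\varepsilon\in(0,\bar\varepsilon]$, the difference volume is at most $\varepsilon$ after at most*

$$\frac{65+12\ln(1/\kappa)}{\kappa}\,M(\varepsilon)\;+\;5\log\Big(24+\log\frac{\bar\varepsilon\,M(\varepsilon/2)}{\kappa^3\varepsilon}\Big) \tag{5}$$

*rounds. The initialization takes at most $3$ MIPs and each round at most $168$.*

*Proof.* Let $B$ be a patchwork with $n=M(\varepsilon)$ pieces and error at most $\varepsilon$. Put $n'=M(\varepsilon/2)$, $\Gamma=4n/\kappa$ and

$$j_0=\Big\lceil22+\log\frac{\bar\varepsilon n'}{\kappa^3\varepsilon}\Big\rceil,\qquad T_1=\Big\lceil\frac{3n+2\log(j_0+1)}{\log(4/3)}\Big\rceil,\qquad T_2=\Big\lceil\Gamma\ln\Big(1+\frac8{\kappa\theta}\Big)\Big\rceil .$$

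We have $T_1\le7.3n+5\log(j_0+1)+1$ and $T_2\le(55.5+12\ln(1/\kappa))\,n/\kappa+1$. So $T_1+T_2$ is at most (5).

If the algorithm halts, all gains are zero, and $E\le0$ by Lemma 4.1(c). This gives the required accuracy. Suppose therefore that it performs $T_1+T_2$ rounds and that $\int_0^1(A-F)>\varepsilon$ still holds afterwards. Then $E>0$ throughout.

*The first $T_1$ rounds create surplus.* Let $t$ be the smallest gain of a region selected in step 2 of these rounds. Apply Lemma 4.1(c), at the start of the round where this gain occurs, to a patchwork with $n'$ pieces and error at most $\varepsilon/2$. This gives $\varepsilon/2<4n't/\kappa$, and hence

$$t>\frac{\kappa\varepsilon}{8n'}\ge\tau_{j_0}.$$

Let $j\le j_0$ be the least index with $\tau_j<t$. Let $\sigma^*$ be the surplus with respect to $B$ after round $T_1$. Lemma 4.4 and the choice of $T_1$ yield

$$\sigma^*\ge n\theta\tau_j .$$

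As $\sigma^*\le\varepsilon<2\bar\varepsilon=\theta\tau_1$, we must have $j\ge2$. The minimality of $j$ then gives $t\le2\tau_j$. By Lemma 4.1(c), now applied to $B$, and because $E$ never increases, the excess after round $T_1$ satisfies

$$E\le\Gamma t\le2\Gamma\tau_j\le\frac{8}{\kappa\theta}\,\sigma^*. \tag{6}$$

*The next $T_2$ rounds remove the excess.* We apply the geometric decrease argument of [1, Theorem 3.1] to $\Phi=E+\sigma^*$. In these rounds $\sigma\ge\sigma^*$, so by Lemma 4.1(c) the selected gain is at least $\Phi/\Gamma$. By Lemma 4.1(a), each round multiplies $\Phi$ by at most $1-1/\Gamma$. Using (6), we end with

$$\Phi\le e^{-T_2/\Gamma}\Big(1+\frac8{\kappa\theta}\Big)\sigma^*\le\sigma^* .$$

Thus $E\le0$, a contradiction. ∎

Combining (5) with Proposition 2.1 gives the announced bounds.

**Corollary 4.1.** *Fix $\kappa$, and let $\varepsilon\in(0,1]$.*

*(a) With $\bar\varepsilon=1$, a single run reaches every accuracy $\varepsilon$ after*
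$$O\big(M(\varepsilon)+\log\log(4/\varepsilon)\big)\subseteq O\big(N(\varepsilon)\,\alpha(N(\varepsilon))+\log\log(4/\varepsilon)\big)$$
*MIPs.*

*(b) With $\bar\varepsilon=\varepsilon$, it suffices to solve $O\big(M(\varepsilon)+\log\log(4M(\varepsilon/2))\big)\subseteq O(M(\varepsilon/2))$ MIPs.*

## 5. Establishing optimality of the rate

### 5.1. Patch queries

A *patch query* is a set $Q$ of triples $(z,z',v)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$. It assigns to a set $U$ the value

$$\varphi_Q(U)=\sup\{v:(z,z',v)\in Q,\ z,z'\in U\},\qquad\sup\emptyset=-\infty .$$

The solver returns an assignment $d$ that maximizes $\varphi_Q(U_d)$ and reveals all of $U_d$. Ties are broken by a fixed order of the assignments.

A *query algorithm* is deterministic, learns about the instance only through such queries, and takes its patches from the revealed sets. It may know $\varepsilon$, and it may output any number of patches, overlapping or not.

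A query has *size at most $q$* if it is a coordinate projection of a set defined by a Boolean combination of at most $q$ polynomial inequalities, of degree at most $q$ in at most $q$ variables. The coefficients may be arbitrary reals. This allows nonconvex objectives and a bounded number of auxiliary binary variables. With the exact formulation of Search, Main Algorithm 2 is a query algorithm whose queries have size at most an absolute constant $q_0$.

Our instances are finite families of segments and points $[a_d,b_d]$ in the unit square. Such a family is the objective image of the mixed-integer linear program with

$$f=\sum_d(\mu_da_d+\nu_db_d),\qquad \mu_d+\nu_d=\chi_d\in\{0,1\},\qquad\sum_d\chi_d=1,\qquad\mu,\nu\ge0 .$$

We identify an assignment with the selected member. In all our families, the points on the coordinate axes are exactly $(0,1)$ and $(1,0)$, so the normalization of Section 2.1 holds.

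### 5.2. The additive term

**Theorem 5.1.** *Let $\varepsilon>0$ be sufficiently small and put $T=\lfloor\frac14\log\log(1/\varepsilon)\rfloor$. For every query algorithm, with no restriction on the query size, there is a linear instance with $M(\varepsilon)\le4$ on which the difference volume after $T$ queries exceeds $\varepsilon$.*

*Proof.* Put $G=4^T\le\sqrt{\log(1/\varepsilon)}$, $a=128\varepsilon^2$ and $\eta_j=\varepsilon^{3/2}(4G)^j$. Since $(4G)^{G+1}=\varepsilon^{-o(1)}$, for small $\varepsilon$ we have

$$\eta_{G+1}\le\varepsilon\le\frac1{8G},\qquad (T+1)\,a\le\frac{\eta_1}2. \tag{7}$$

*The possible members.* Let $\ell_0(x)=1-x$. The point $(0,1)$ and the graph of $\ell_0$ over $[\frac12,1]$ are always present.

The *filler points* are $(x,\ell_0(x)-16\varepsilon)$ for $x=\frac12+16\varepsilon i$ and integers $0\le i<\lfloor1/(64\varepsilon)\rfloor$. Each dominates a triangle of area $a$ below $\ell_0$. These triangles have disjoint interiors, and their total area exceeds $\varepsilon$.

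Divide $[\frac14,\frac12]$ into $G$ cells of equal length, with midpoints $m_1<\dots<m_G$. For $1\le i,j\le G$, let $L_{ij}$ and $R_{ij}$ be the graphs of $\ell_0+\eta_j$ over $[\frac14,m_i]$ and $[m_i,\frac12]$, respectively.

*The adversary.* We keep a square box of index pairs, initially $\{1,\dots,G\}^2$. Each query, together with the tie-breaking rule, ranks all possible members. We respond in three steps.

1. Consider the quadrants (small $i$, small $j$) and (large $i$, large $j$) of the box. Commit to the best-ranked $L_{ij}$ in their union. Replace the box by the other of these two quadrants.
2. In the new box, consider the quadrants (large $i$, small $j$) and (small $i$, large $j$). Commit to the best-ranked $R_{ij}$ in their union. Again replace the box by the other quadrant.
3. Return the best-ranked member among the two fixed members, all filler points and all committed segments.

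After $T$ queries, the box is a single pair $(i,j)$. By construction, every committed $L_{i'j'}$ has $i'<i$ or $j'>j$. Every committed $R_{i'j'}$ has $i'>i$ or $j'>j$.

The final instance consists of the fixed members, the committed segments, $L_{ij}$, $R_{ij}$, and a set of filler points that includes all returned ones. Every answer is correct for this instance. Indeed, a segment added after a query has its indices in the box left by that query. It therefore ranks below the segment of the same type committed during that query.

*The choice of filler points.* Let $B$ be the patchwork made of the constant $1$ on $[0,\frac14]$, the segments $L_{ij}$ and $R_{ij}$, and $\ell_0$ on $[\frac12,1]$. If only the returned filler points are present, its error is at most $\eta_j/4+Ta\le\varepsilon$. If all are present, its error exceeds $\varepsilon$. Each filler point adds exactly $a$. We can thus choose the filler points so that the error of $B$ lies in $(\varepsilon-a,\varepsilon]$. In particular, $M(\varepsilon)\le4$.

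*The error of the algorithm.* Let $S$ be its output. We have $F_S=1$ on $[0,\frac14)$ and $F_S\ge\ell_0$ on $[\frac14,\frac12)$.

In the interior of cell $i$ we even have $F_S\ge\ell_0+\eta_{j+1}$. For committed segments with $j'>j$ this is clear. A segment $R_{i'j'}$ with $i'>i$ starts to the right of the cell. A segment $L_{i'j'}$ with $i'<i$ ends at least $1/(8G)$ to the left of the cell, so over the cell its horizontal continuation lies at least $1/(8G)\ge\eta_{j+1}$ above $\ell_0$.

On $[\frac12,1]$, the returned filler points gain at most $Ta$ over $B$. By (7),

$$\int_0^1(F_S-B)\ge\frac{\eta_{j+1}}{4G}-\frac{\eta_j}4-Ta=\frac34\eta_j-Ta>a .$$

Hence $\delta_{\rm vol}(S)>\varepsilon$. ∎

### 5.3. The inverse Ackermann factor

We hide a single point just below a frontier with many edges. The frontier comes from the construction of Wiernik and Sharir [13]. We need it with short coordinates, so that the bound already holds at accuracies for which $\log\log(1/\varepsilon)$ is negligible. The following lemma is proved in Appendix A.

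**Lemma 5.1.** *For every large $n$ there is a family of at most $n-1$ segments in $(0,1)^2$, with negative slopes and on distinct lines, with the following properties.*

- *There are $m=\Omega(n\alpha(n))$ disjoint closed intervals $W_1<\dots<W_m$ of positive length and members $s_1,\dots,s_m$ of the family, with $s_i\ne s_{i+1}$, such that $s_i$ extends over $W_i$.*
- *No point of $s_i$ over $W_i$ lies in $s+\mathbb R^2_{\ge0}$ for a member $s\ne s_i$.*
- *All endpoints of segments and intervals are rational with $O(\log n)$ bits.*

**Theorem 5.2.** *For every $q$ there are $c,C>0$ such that the following holds for all large $n$ and all $0<\varepsilon\le n^{-C}$. For every query algorithm with queries of size at most $q$, there is a linear instance with $N(\varepsilon)\le n$ on which the difference volume after $\lfloor c\,n\alpha(n)\rfloor$ queries exceeds $\varepsilon$.*

*Proof.* Implied constants may depend on $q$. The *base instance* consists of the segments of Lemma 5.1 and the points $(0,1)$ and $(1,0)$. Let $U$ be the union of its sets $U_d$.

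For each $i$, choose $mD+1$ equally spaced *test points* on $s_i$ over the left half of $W_i$. Here $D=D(q)$ is the constant defined in the next paragraph. The test points have coordinates with $O(\log n)$ bits. Moving a test point down by $\gamma=n^{-C_1}$ gives a *hidden point*. The constant $C_1$ will be large. In particular, all hidden points lie in $(0,1)^2$.

*What a query can detect.* Let $Q$ be a query with optimal value $v_0$ on the base instance, and put

$$\Pi=\{z\in\mathbb R^2:\varphi_Q(z+\mathbb R^2_{\ge0})>v_0\}.$$

Then $\Pi\cap U=\emptyset$. If a point is added to the instance and placed last in the tie-breaking order, it changes the answer only if it lies in $\Pi$. The set $\Pi$ is defined by a first-order formula over the reals whose size is bounded in terms of $q$. By quantifier elimination [14], it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. Hence there is $D=D(q)$ such that:

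- $\Pi$ meets every line in at most $D$ intervals;
- the boundary of $\Pi$ lies in the zero set of a nonzero polynomial $\pi$ of degree at most $D$.

We scale $\pi$ so that the largest absolute value of its coefficients is $1$. Say that $Q$ *covers* the index $i$ if $\Pi$ contains more than $D$ hidden points over $W_i$. We claim that $Q$ covers at most $D^2$ indices.

First, let $i<i'$ be covered indices with $s_i=s_{i'}$. Their hidden points lie on one line, namely the line of $s_i$ lowered by $\gamma$. The interval $W_{i+1}$ lies between $W_i$ and $W_{i'}$. Over its left end, $s_{i+1}$ is below $s_i$ by a positive rational with $O(\log n)$ bits. This gap exceeds $\gamma$ if $C_1$ is large. The lowered line thus meets $U$ between $W_i$ and $W_{i'}$. Consequently, at most $D$ covered indices belong to any one segment.

Second, suppose that covered indices belong to $D+1$ different segments. On each of these segments, take $D+1$ test points whose hidden points lie in $\Pi$. The test points themselves are not in $\Pi$, so $\pi$ has a zero within distance $\gamma$ of each. Therefore $|\pi|=O(\gamma)$ at all $(D+1)^2$ chosen points.

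On the other hand, a polynomial of degree at most $D$ that vanishes at these points vanishes on $D+1$ distinct lines, and so is zero. The matrix that evaluates such polynomials at the chosen points thus has full column rank. It has bounded dimensions and rational entries with $O(\log n)$ bits. Cramer's rule, applied to a nonsingular square submatrix of full size, gives $|\pi|\ge n^{-O(1)}$ at one of the points. The exponent does not depend on $C_1$, so we get a contradiction for large $C_1$. This proves the claim.

*The hard instance.* Run the algorithm on the base instance for fewer than $m/D^2$ queries. Some index $i$ is covered by none of them. Their sets $\Pi$ together contain at most $mD$ hidden points over $W_i$, so they all miss some hidden point $z$ over $W_i$.

Add $z$ to the instance. All answers stay the same, so $z$ is never returned. The segments and $z$ together have difference volume zero, which gives $N(\varepsilon)\le n$. If $-\mu$ is the slope of $s_i$, the algorithm misses an area of at least

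$$\frac\gamma2\min\Big\{\frac\gamma\mu,\frac{|W_i|}2\Big\}\ge n^{-O(1)}$$

dominated by $z$. This exceeds $n^{-C}$ for large $C$. Since $m/D^2=\Omega(n\alpha(n))$, the theorem follows. ∎

**Corollary 5.1** (Optimal rate). *Fix $q\ge q_0$, and let $C$ be as in Theorem 5.2. Let $n$ be large and $0<\varepsilon\le n^{-C}$. Among query algorithms with queries of size at most $q$, the optimal worst-case number of queries for reaching difference volume $\varepsilon$ on instances with $N(\varepsilon)\le n$ is*

$$\Theta\big(n\alpha(n)+\log\log(1/\varepsilon)\big).$$

*Main Algorithm 2 attains this order without knowing $n$ or $\varepsilon$.*

*Proof.* The upper bound is Corollary 4.1(a) with $\kappa=1$. For the lower bound, take the larger of the bounds in Theorems 5.1 and 5.2, using $N(\varepsilon)\le M(\varepsilon)$ for the former. ∎

## 6. Conclusion and Future Work

Extending fitted lines, with a tolerance learned during the run, removes the factor $\ln(1/\varepsilon)$ and the halved accuracy from (1). The price is an additive term of order $\log\log(1/\varepsilon)$, which no deterministic query algorithm can avoid. For queries of bounded size, the inverse Ackermann factor is also necessary in the worst case.

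The improvement is asymptotic. Our constants are considerably larger than those in (1), and we have not evaluated the algorithm numerically. Several questions remain open.

- Can queries of unbounded size, or randomization, reduce the factor $\alpha(n)$?
- Does a cheaper version of the extension step speed up the algorithm of [1] in practice?
- Does the surplus argument have an analogue for three or more criteria?

## Appendix A. Construction of a frontier with many edges and short coordinates

We prove Lemma 5.1 from two known results.

- For every $r$ there are $r$ segments whose lower envelope has $\Omega(r\alpha(r))$ maximal linear pieces [13].
- Consider a system of strict polynomial inequalities in $k$ unknowns, with degrees at most $\Delta\ge2$ and integer coefficients of at most $b$ bits. If it has a real solution, then it has a rational solution whose coordinates have $b\,\Delta^{O(k)}$ bits [14, Section 4.1].

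**A small configuration.** Take the segments from the first result, merging any that are collinear and overlap. Inside each piece of the envelope, choose a closed interval $W_i$ of positive length that contains no abscissa of a segment endpoint and on which one segment $s_i$ is strictly lowest. Consecutive pieces belong to different segments.

Apply the shear $(x,y)\mapsto(x,y-\Lambda x)$ with a large $\Lambda$. It preserves vertical comparisons and makes all slopes negative. It also puts the right endpoint of every segment that ends to the left of $W_i$ strictly above all points of $s_i$ over $W_i$. The second property of Lemma 5.1 now holds. Scale and translate the configuration into $(0,1)^2$. Then perturb it so that the slopes are distinct and different from $-1$.

**Short coordinates.** Treat the slopes, the intercepts and the abscissas of all segment and interval endpoints as unknowns. There are $O(r^2)$ of them. For each $W_i$ and each segment, record whether $W_i$ lies to the left of, inside or to the right of the segment's range. In the last two cases, record the required height comparisons at both ends of $W_i$. Record also the order of the interval endpoints, containment in $(0,1)^2$, and the order of the slopes among themselves and relative to $-1$ and $0$.

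These conditions form a solvable system of strict inequalities of degree at most two with bounded integer coefficients. Every solution has the properties established above. By the second result, there is a rational solution with $2^{O(r^2)}$ bits. We choose $r=\lfloor\log\log\log n\rfloor$. Then the number of bits is $O(\log n)$, while $\alpha(r)\ge\alpha(n)-O(1)$.

**Copies.** Let $k=\lfloor(n-1)/r\rfloor$. Scale the configuration by $1/k$ and place one copy in each of the $k$ open squares of side $1/k$ along the diagonal from $(0,1)$ to $(1,0)$. No point of one square dominates a point of another.

Copies of different segments have different slopes. Copies of the same segment lie on different lines, because their slope is not $-1$. We obtain at most $n-1$ segments and $k\cdot\Omega(r\alpha(r))=\Omega(n\alpha(n))$ intervals, all with coordinates of $O(\log n)$ bits. This proves Lemma 5.1. ∎
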